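# Conformance Testing of GAV Schema Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformance test for a schema mapping is a set of source instances on which a black-box implementation is compared with the mapping. Earlier work has shown that only c-acyclic GAV mappings have finite tests that expose every faulty GAV implementation. Here, we ask how large a test must be if the implementation has at most $k$ more atoms than the specification. We show that every normalized GAV mapping with $n$ atoms, cyclic or not, has such a test of size $n^2\cdot 2^{O(k\log k)}$, and that this dependence on $k$ is optimal. This is a counterpart of the Vasilevskii–Chow theorem for finite automata. For each fixed mapping, we prove that the optimal test size is bounded, polynomial, or exponential in a power of $k$, according to a syntactic criterion. For mappings with join trees, we determine that power. Finally, we show that $\Theta(n\log\log n/\log n)$ equivalence queries are necessary and sufficient for learning GAV mappings in polynomial time with the help of a black box.

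**KEYWORDS** GAV schema mappings, conformance testing, exact learning, homomorphism dualities

## 1 INTRODUCTION

A GAV (global-as-view) schema mapping describes a data transformation by rules, each of which fills a target relation with the answers to a conjunctive query over the source. The program that carries out the transformation may be available only as a black box. To find out whether it implements a given mapping, all one can do is run it on test instances and inspect the output.

This problem arises in the work of ten Cate, Kolaitis, Qian, and Tan [8]. Their algorithm GAVLearn reconstructs a GAV mapping from a black box, using a conformance test in place of an equivalence oracle. They remark that a test guaranteeing exact reconstruction can be built once the size of the hidden mapping is bounded, and they draw an analogy with finite automata. They do not consider how large the test has to be. The evident construction lists all instances up to the size bound.

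For automata, much more is true. Vasilevskii [17] and Chow [9] showed that, over a fixed alphabet, a minimal automaton with $n$ states has a test of size $\mathrm{poly}(n)\cdot 2^{O(k)}$ that exposes every faulty implementation with at most $n+k$ states. Only the *extra* states contribute exponentially. Does the same hold for schema mappings? And which features of a mapping make it expensive to test?

In this paper, we answer both questions. Let $\tau(\mathcal H,k)$ be the least total number of facts in a test for $\mathcal H$ that exposes every faulty GAV implementation with at most $k$ extra atoms. We give an algorithm, called GAVTest, which shows that
$$\tau(\mathcal H,k)\le n^2\cdot 2^{O(k\log k)}$$
for every normalized mapping $\mathcal H$ with $n\geq 1$ atoms and every $k\ge2$. The exponent $k\log k$ is optimal, already for one binary source relation. For $k=0$, we obtain that every normalized mapping is the unique smallest mapping that fits some set of examples with $O(n^2)$ source facts.

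We then fix $\mathcal H$ and let $k$ grow. Exactly three behaviors occur: $\tau(\mathcal H,k)$ is $O(1)$, $k^{\Theta(1)}$, or $2^{k^{\Theta(1)}}$. For example, consider a join of two relations on $s$ attributes that are then projected away. It has tests of constant size if $s=1$, while for $s\ge2$ its optimal tests have size $2^{\Theta(k^{1-1/s})}$.

Lastly, we return to learning. Combining GAVTest with the update step of GAVLearn yields a polynomial-time learner that needs only a sublinear number of counterexamples or random examples. We prove matching lower bounds for both.

## 2 PRELIMINARIES AND EARLIER WORK

**Constraints and Mappings.** We fix a finite source schema $\mathbf S$ and a finite target schema $\mathbf T$, with all arities between $1$ and $r$. Asymptotic notation hides constants depending on these schemas. We write $[m]=\{1,\dots,m\}$.

A *(GAV) constraint* is a pair $C=(I_C,f_C)$. Its *body* $I_C$ is a finite set of source atoms, and its *head* $f_C$ is a target atom whose variables occur in the body. Variables that are not in the head are *hidden*. We identify variables with values and atoms with facts, so bodies are source instances. The *size* $|C|$ is the number of body atoms. A *mapping* $\mathcal H$ is a finite set of constraints, and $|\mathcal H|=\sum_{C\in\mathcal H}|C|$.

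A *homomorphism* $C\to C'$ is a map on variables that sends $I_C$ into $I_{C'}$ and $f_C$ to $f_{C'}$. The canonical universal solution of a source instance $I$ is
$$\mathcal H(I)=\{f : C\to(I,f)\text{ for some }C\in\mathcal H\}.$$
The *product* $C\times C'$ is formed by taking the direct products of the bodies and of the heads. It is *well defined* if the heads use the same relation and the result is a constraint.

**Lemma 1** [6]. *(1) A mapping $\mathcal H$ logically implies a constraint $P$ if and only if $C\to P$ for some $C\in\mathcal H$, that is, if and only if $f_P\in\mathcal H(I_P)$. (2) A well-defined product maps to both factors. If $P\to C$ and $P\to C'$, then $C\times C'$ is well defined and $P\to C\times C'$.*

**Normalization.** A mapping is *normalized* if there is no homomorphism between distinct constraints in it, and every endomorphism of each of its constraints is an automorphism. Every mapping is equivalent to a normalized one of no greater size, which is unique up to renaming of variables (see [13]). A *section* of a homomorphism $p:P\to C$ is a homomorphism $\sigma:C\to P$ with $p\circ\sigma=\mathrm{id}$.

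**Lemma 2.** *Let $\mathcal H$ be normalized, $C\in\mathcal H$, and $p:P\to C$. Then $\mathcal H$ implies $P$ if and only if $p$ has a section.*

*Proof.* A section witnesses the implication. Conversely, let $h:C'\to P$ with $C'\in\mathcal H$. Then $C'\to C$, so $C'=C$ and $p\circ h$ is an automorphism. Hence $h\circ(p\circ h)^{-1}$ is a section. □

**Definition 3.** A *test* is a finite set $\mathcal E$ of source instances. Its size is $\|\mathcal E\|=\sum_{I\in\mathcal E}|I|$. A mapping $\mathcal G$ *passes* $\mathcal E$ for $\mathcal H$ if $\mathcal G(I)=\mathcal H(I)$ for all $I\in\mathcal E$. The test is *$k$-complete* for $\mathcal H$ if every $\mathcal G$ with $|\mathcal G|\le|\mathcal H|+k$ that passes it is equivalent to $\mathcal H$. The least size of such a test is $\tau(\mathcal H,k)$.

Apart from the size bound, nothing is assumed about $\mathcal G$. In particular, it need not arise from $\mathcal H$ by a few edits.

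**Learning Models.** A learner is given a bound $n$ on the size of a goal mapping $\mathcal G$. A *labeling query* $I$ returns $\mathcal G(I)$. An *equivalence query* $\mathcal H$ either confirms that $\mathcal H\equiv\mathcal G$ or returns a counterexample $I$ with $\mathcal H(I)\ne\mathcal G(I)$.

An *exact learner* is deterministic, uses both kinds of queries, and outputs a mapping equivalent to $\mathcal G$. A *PAC learner* may be randomized. It uses labeling queries and examples $(I,\mathcal G(I))$, with $I$ drawn from an unknown distribution. With probability at least $1-\delta$, it must output an $\mathcal H$ whose *error* $\Pr[\mathcal H(I)\neq\mathcal G(I)]$ is at most $\epsilon$. A learner is *efficient* if, at every point, the time used is polynomial in $n$, in the size of the largest example received so far, and (for PAC learners) in $1/\epsilon$ and $1/\delta$.

### 2.1 Earlier Work on Characterizing and Learning GAV Mappings

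The *incidence graph* of a constraint is the simple bipartite graph that joins each body atom to its hidden variables. A constraint is *cyclic* if this graph has a cycle. It is *c-acyclic* if it is not cyclic and no atom contains a hidden variable twice. Building on the theory of homomorphism dualities [10], Alexe, ten Cate, Kolaitis, and Tan settled the case in which no size bound is available.

**Theorem 4** [1]. *A mapping has a single test that is $k$-complete for all $k$ if and only if it is equivalent to a set of c-acyclic constraints.*

**Example 5.** The constraint $R(z,x,y)\wedge S(x,y)\to T(z)$ is a join on a composite key. It is cyclic, because its two body atoms share two hidden variables. □

Even when the tests of Theorem 4 exist, they may have to be exponentially large in $|\mathcal H|$ (see [5]). Ten Cate and Dalmau [5] obtained polynomial-size characterizations of single c-acyclic conjunctive queries, where the competitors are also single conjunctive queries. Neither result covers cyclic constraints.

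GAV mappings are efficiently exactly learnable [6]. GAVLearn processes $O(n)$ counterexamples, and the PAC sample bound in [8] is linear in the bit length of the goal, which can be $\Theta(n\log n)$. Ten Cate, Funk, Jung, and Lutz [7] showed that PAC learning with queries can be done in polynomial time, by avoiding the NP-hard evaluation of hypotheses.

## 3 THE GAVTEST ALGORITHM

We first prove a locality lemma. We then present the algorithm and show that its dependence on $k$ is optimal. Throughout, $K=k+2$.

**Description and Properties of GAVTest.** Deleting atoms and taking products, the two operations used in GAVLearn, will force each constraint $C$ of the specification to be the surjective image of its own constraint in the implementation. The remaining danger is that this surjection has no section. There can be exponentially many such faulty constraints even for $k=0$, because the occurrences of a variable can be separated without adding any atom. We show that the absence of a section always has a small connected witness in a graph of bounded degree.

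The vertices of the *atom graph* $\Gamma_C$ are the atoms of $C$, including the head. For each variable, we list the atoms containing it in some fixed order and join consecutive ones. Thus $\Gamma_C$ has degree at most $2r$, however often a variable occurs. Put $b=(2r+1)k+2$.

**Definition 6.** A *$k$-pattern* for $C$ is a triple $(W,B,p)$ such that:

1. $W$ is the union of $\{f_C\}$ and a connected set of at most $b$ vertices of $\Gamma_C$;
2. $B$ is a set of at most $b+k+1$ facts, exactly one of which is a target fact;
3. $p$ maps the values of $B$ to variables of $C$, with $p(B)\subseteq W$;
4. no map $\sigma$ on the variables of $W$ satisfies $\sigma(W)\subseteq B$ and $p\circ\sigma=\mathrm{id}$.

To form the *completion* of the pattern, add a new value $v^*$ with $p(v^*)=v$ for every variable $v$ of $C$. The head of the completion is the target fact of $B$. Its body consists of the source facts of $B$, together with all facts over the old and new values that $p$ maps into $I_C\setminus W$. We discard a completion if some value of its head is missing from its body.

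The map $p$ is a homomorphism from the completion to $C$. It has no section, since every fact that it maps into $W$ belongs to $B$.

**Lemma 7.** *Suppose that $p:P\to C$ has no section, that $p(I_P)=I_C$, and that $|P|\le|C|+k$. Then $P$ maps homomorphically to the completion of a $k$-pattern for $C$.*

*Proof.* A *lift* of an atom $\alpha$ of $C$ is a map $\sigma$ on its variables such that $\sigma(\alpha)$ is an atom of $P$ and $p\circ\sigma=\mathrm{id}$. Call $\alpha$ *split* if it has at least two preimages under $p$. Every atom has a preimage, so at most $k$ atoms are split. An unsplit atom has at most one lift.

Call a set of atoms *liftable* if lifts can be chosen for its members so that the lifts of atoms adjacent in $\Gamma_C$ agree on common variables. The set of all atoms is not liftable. Indeed, the atoms containing a given variable are connected by a path of such atoms, so the lifts would combine into a section.

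Define the following sets to be *pieces*:

- each unsplit atom;
- each pair of adjacent unsplit atoms;
- each connected component of the subgraph induced by the split atoms, together with its neighbors.

Every vertex and every edge of $\Gamma_C$ lies in a piece. Distinct pieces intersect only in unsplit atoms, where there is no choice of lift. If all pieces were liftable, the set of all atoms would therefore be liftable. So some piece $W_0$ is not liftable. It is connected and has at most $b$ vertices.

Let $W=W_0\cup\{f_C\}$, and let $B$ consist of all preimages of atoms of $W$. Then $|B|\le|W|+k$. Together with the restriction of $p$, these sets form a $k$-pattern. Map each value of $B$ to itself and every other variable $x$ of $P$ to $p(x)^*$. This fixes the facts of $B$ and sends each remaining atom of $P$ to a fact over $I_C\setminus W$. Hence it is a homomorphism to the completion. □

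> **Input:** a normalized mapping $\mathcal H$ and an integer $k\ge0$
> **Output:** the test consisting of
> 1. $I_C$, for all $C\in\mathcal H$;
> 2. $I_C\setminus\{\alpha\}$, for all $C\in\mathcal H$ and $\alpha\in I_C$;
> 3. $I_C\times I_{C'}$, for all distinct $C,C'\in\mathcal H$;
> 4. the bodies of the completions of all $k$-patterns for all $C\in\mathcal H$, up to renaming;
> 5. all source instances with at most $k$ facts, up to renaming.

**Figure 1: Algorithm GAVTest**

**Example 8.** (Example 5 continued) An implementation that forgets half of the key is $R(z,x,y)\wedge S(x,y')\to T(z)$. For $k=0$, it passes all instances from Lines 1, 2, 3, and 5. No atom is split, but the lifts of the two body atoms disagree on $y$. Line 4 supplies the instance $\{R(z,x,y),S(x,y')\}$, which exposes the fault. □

**Theorem 9.** *Given a normalized mapping $\mathcal H$ of size $n$, GAVTest produces a $k$-complete test for $\mathcal H$ of size at most $(n+1)^2K^{O(K)}$, in time $\mathrm{poly}(n)\cdot K^{O(K)}$.*

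*Proof.* Lines 1–3 contribute $O(n^2)$ facts, and Line 5 contributes $K^{O(K)}$.

Consider Line 4. A connected set of at most $b$ vertices is the vertex set of a walk with $2b$ steps, where pauses are allowed. So there are at most $(|C|+1)(2r+1)^{2b}$ choices of $W$. Given $W$, both $W$ and $B$ have $O(K)$ facts and values. Hence there are $K^{O(K)}$ choices of $(B,p)$ up to renaming, and condition 4 can be checked exhaustively in time $K^{O(K)}$. Each completion has at most $|C|\cdot K^{O(1)}$ facts. Summing over $C$ gives the stated bounds.

For completeness, let $\mathcal G$ pass the test, with $|\mathcal G|\le n+k$. By Lemma 1, if the body of a constraint is in the test, then $\mathcal G$ implies that constraint exactly when $\mathcal H$ does. In particular, by Line 1, $\mathcal G$ implies $\mathcal H$. For each $C\in\mathcal H$, choose $C^*\in\mathcal G$ and $p_C:C^*\to C$.

The constraints $C^*$ are distinct. Otherwise, $\mathcal G$ implies $C\times C'$ for some $C\neq C'$, and by Line 3 so does $\mathcal H$. Some constraint of $\mathcal H$ then maps to both $C$ and $C'$, contrary to normalization.

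Each $p_C$ is onto $I_C$. If it missed $\alpha$, then $\mathcal G$ would imply $(I_C\setminus\{\alpha\},f_C)$, and by Line 2 so would $\mathcal H$. This contradicts Lemma 2, because the inclusion of this constraint in $C$ has no section.

Consequently, $|C^*|\ge|C|$ for all $C$. As $|\mathcal G|\le n+k$, it follows that $|C^*|\le|C|+k$, and that every other constraint of $\mathcal G$ has size at most $k$. By Line 5, $\mathcal H$ implies these other constraints.

Finally, suppose that $p_C$ has no section. By Lemma 7, $\mathcal G$ implies the completion of a $k$-pattern for $C$, and by Line 4 so does $\mathcal H$. This again contradicts Lemma 2. Thus $\mathcal H$ implies every $C^*$, and $\mathcal H\equiv\mathcal G$. □

**Corollary 10.** *For every normalized mapping $\mathcal H$ of size $n$, there is a set of universal examples with $O(n^2)$ source facts for which $\mathcal H$ is the unique smallest fitting GAV mapping, up to equivalence.*

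**Optimality of GAVTest.** Our main tool for lower bounds is a fooling-set argument. Suppose that two constraints have the same head and both contain a set $X$ of variables that includes the head variables. Their *gluing along $X$* is obtained by renaming apart the variables outside $X$ and taking the union of the bodies.

**Lemma 11.** *Let $P_1,\dots,P_M$ have the same head and contain such a set $X$. Suppose that $\mathcal H$ implies the gluing of $P_i$ and $P_j$ along $X$ whenever $i\ne j$. If no $\mathcal H\cup\{P_i\}$ passes $\mathcal E$ for $\mathcal H$, then $(r\|\mathcal E\|)^{|X|}\ge M$.*

*Proof.* Let $f$ be the common head. We may assume that the instances of $\mathcal E$ have disjoint domains. Together they have at most $r\|\mathcal E\|$ values. For each $i$, there are $I\in\mathcal E$ and a homomorphism $h_i$ from the body of $P_i$ to $I$ with $h_i(f)\notin\mathcal H(I)$.

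If $h_i$ and $h_j$ agreed on $X$ for some $i\neq j$, they would map into the same $I$ and combine into a homomorphism from the gluing. This would give $h_i(f)\in\mathcal H(I)$. So the $M$ restrictions $h_i|_X$ are distinct. □

Assume now that $\mathbf S$ has a binary relation $E$ and $\mathbf T$ has a unary relation $T$. Relations of higher arity can be used instead by repeating the last argument. For $m\ge2$, let $Z$ be the directed $E$-cycle $x_0,x_1,\dots,x_{2m},x_0$. We define the following constraints, all with head $T(x_0)$.

- For a function $\pi:[m]\to[m]$, the body of $P_\pi$ consists of $Z$ and the atoms $E(x_{m+i},x_{\pi(i)})$ for $i\in[m]$. Its size is $3m+1$.
- For $i,j\in[m]$, the body of $Z_{ij}$ consists of $Z$ and the single atom $E(x_{m+i},x_j)$.

Let $\mathcal Q_m$ consist of the gluings of $Z_{ij}$ and $Z_{ij'}$ along $\{x_0\}$, for all $i$ and all $j<j'$. Then $|\mathcal Q_m|=m\binom m2(4m+4)\le2m^4$. For a set $\Pi$ of functions, put $\mathcal G_\Pi=\mathcal Q_m\cup\{P_\pi:\pi\in\Pi\}$.

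**Lemma 12.** *(1) If $T(a)\notin\mathcal Q_m(I)$, then $P_\pi\to(I,T(a))$ for at most one $\pi$. (2) $\mathcal G_\Pi$ implies $P_\pi$ if and only if $\pi\in\Pi$.*

*Proof.* (1) Suppose that $P_\pi$ and $P_{\pi'}$ both map to $(I,T(a))$, with $\pi(i)\neq\pi'(i)$. Then so does the gluing of $Z_{i\pi(i)}$ and $Z_{i\pi'(i)}$, and hence $T(a)\in\mathcal Q_m(I)$.

(2) In $P_\pi$, the only edge into $x_0$ comes from $x_{2m}$, and no edge increases the index by more than one. Hence the identity is the only homomorphism from $Z$ to the body of $P_\pi$ that fixes $x_0$. So $Z_{ij}\to P_\pi$ holds only if $\pi(i)=j$. It follows that no member of $\mathcal Q_m$ maps to $P_\pi$, and neither does any $P_{\pi'}$ with $\pi'\ne\pi$. □

**Theorem 13.** *Suppose that $\mathbf S$ has a relation of arity at least two. For every $k\ge7$, there is a normalized mapping $\mathcal H$ of size at most $k^4$ with $\tau(\mathcal H,k)\ge m^m/r$, where $m=\lfloor(k-1)/3\rfloor$. Hence the size bound in Theorem 9 cannot be improved to $\mathrm{poly}(n)\cdot2^{o(k\log k)}$.*

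*Proof.* Let $\mathcal H$ be the normalization of $\mathcal Q_m$. Each $\mathcal H\cup\{P_\pi\}$ has at most $k$ extra atoms and, by Lemma 12(2), is not equivalent to $\mathcal H$. So it fails every $k$-complete test. By Lemma 12(1), Lemma 11 applies with $X=\{x_0\}$ and $M=m^m$. □

**Atoms versus Variables.** The analysis of GAVLearn measures progress in variables, so one might expect variables to play the role of the states of an automaton. For that measure, however, the degree of the polynomial must grow with $k$.

**Proposition 14.** *Over a suitable fixed schema, there are normalized mappings $\{C_\ell\}$ of size $\Theta(\ell^2)$, for $\ell\ge2$, with the following property. Every test that exposes all inequivalent single constraints with at most $k$ more variables than $C_\ell$ has size at least $\ell^{k/6}/r$.*

The proof is in the Appendix.

## 4 THE COST OF TESTING A FIXED MAPPING

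We now refine Theorem 4 by determining how $\tau(\mathcal H,k)$ grows when it is unbounded. In this section, constants may depend on $\mathcal H$.

**Definition 15.** Let $Y$ be a set of hidden variables of a constraint. Link two body atoms if they share a hidden variable outside $Y$. The connected components are the *$Y$-blocks*. We call $Y$ an *interface* if there are two distinct $Y$-blocks, each containing all variables of $Y$. The *width* of a mapping is the largest size of an interface of one of its constraints, or $0$ if there is none.

A *join tree* of a constraint is a tree on its body atoms in which the atoms containing any given hidden variable form a subtree. Every constraint with an $\alpha$-acyclic body has one. The *overlap* of the tree is the largest number of hidden variables shared by two adjacent atoms.

**Theorem 16.** *Let $\mathcal H$ be a normalized mapping of width $s$. As $k\to\infty$, the following hold.*

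1. *If all constraints are c-acyclic, then $\tau(\mathcal H,k)=O(1)$.*
2. *If no constraint is cyclic, but some atom repeats a hidden variable, then $\Omega(k)\le\tau(\mathcal H,k)\le k^{O(1)}$.*
3. *If some constraint is cyclic, then $s\ge2$ and $2^{\Omega(k^{1-1/s})}\le\tau(\mathcal H,k)\le2^{O(k\log k)}$. If, in addition, all constraints have join trees, then $\tau(\mathcal H,k)=2^{\Theta(k^{1-1/s})}$.*

*Proof.* We use four claims, which are proved in the Appendix.

**Claim 17.** *A cyclic constraint has an interface of size at least two. A constraint that is not cyclic has a join tree of overlap at most one. Every join tree of a constraint of $\mathcal H$ has overlap at most $s$.*

**Claim 18.** *If some atom of $\mathcal H$ repeats a hidden variable, then $\tau(\mathcal H,k)=\Omega(k)$.*

**Claim 19.** *If $s\ge2$, then $\tau(\mathcal H,k)\ge2^{\Omega(k^{1-1/s})}$.*

**Claim 20.** *Let $t\ge1$. If all constraints of $\mathcal H$ have join trees of overlap at most $t$, then $\tau(\mathcal H,k)\le k^{O(1)}\cdot2^{O(k^{1-1/t})}$.*

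Part 1 follows from Theorem 4. Part 2 follows from Claims 17 and 18, and from Claim 20 with $t=1$. In Part 3, the lower bound follows from Claims 17 and 19, and the general upper bound from Theorem 9. The last assertion follows from Claim 17 and Claim 20 with $t=s$. □

**Example 21.** The constraint $R(z,x,x)\to T(z)$ falls under Part 2. The constraint
$$R(z,x_1,\dots,x_s)\wedge S(x_1,\dots,x_s)\to T(z)$$
has width $s$ and a join tree, so every exponent $1-1/s$ with $s\geq 2$ occurs. In particular, the optimal tests for Example 5 have size $2^{\Theta(\sqrt k)}$. □

## 5 LEARNING WITH FEW EXAMPLES

If the black box passes a $k$-complete test for the current hypothesis, then every sound improvement of the hypothesis must add more than $k$ atoms. We use this observation to save counterexamples.

Fix a goal mapping $\mathcal G$. A constraint is *sound* if $\mathcal G$ implies it, and *critically sound* if, moreover, deleting a body atom never leaves a sound constraint. From a sound $P$, deleting atoms with the help of labeling queries yields, in polynomial time, a critically sound $\mathrm{Crit}(P)$ with $\mathrm{Crit}(P)\to P$ [6, 8].

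Call $\mathcal H$ *reduced* if its constraints are critically sound and no constraint of $\mathcal G$ maps to two of them. Let $\mathrm{nvar}(\mathcal H)$ be the sum of the numbers of variables of its constraints. The next lemma restates the update step and the invariant of GAVLearn [8] in a form that, as in [7], does not evaluate the hypothesis.

**Lemma 22.** *A reduced mapping $\mathcal H$ is normalized and satisfies $|\mathcal H|\le|\mathcal G|$. Given such an $\mathcal H$ and an instance $I$, a polynomial-time procedure with labeling queries either correctly reports that $\mathcal H(I)=\mathcal G(I)$, or returns a reduced $\mathcal H'$ that implies $\mathcal H$ and has $\mathrm{nvar}(\mathcal H')>\mathrm{nvar}(\mathcal H)$.*

*Proof.* A homomorphism from a sound constraint to a critically sound one is onto, because its image is sound. So endomorphisms of members of $\mathcal H$ are automorphisms. Each $C\in\mathcal H$ is the image of some $C^*\in\mathcal G$, which maps to no other member of $\mathcal H$. This gives both normalization and the size bound.

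For each $f\in\mathcal G(I)$, put $P=(I,f)$ and form a candidate $\mathcal H'$ as follows.

- If $C\times P$ is well defined and sound for some $C\in\mathcal H$, replace one such $C$ by $C'=\mathrm{Crit}(C\times P)$. Since $C'\to C$, the candidate is reduced and implies $\mathcal H$. This homomorphism is onto, so either $C'$ has more variables than $C$ or the two are isomorphic. In the latter case, $C\to P$, and thus $f\in\mathcal H(I)$.
- Otherwise, add $\mathrm{Crit}(P)$. By Lemma 1(2), no constraint of $\mathcal G$ maps both to $P$ and to a member of $\mathcal H$. So the candidate is reduced, and it has more variables.

Return a candidate with more variables if there is one. If there is none, then $\mathcal G(I)\subseteq\mathcal H(I)$, and equality holds by soundness. □

**Theorem 23.** *For every $k\ge0$, mappings of size at most $n$ can be exactly learned with at most $M=\lfloor n/(k+1)\rfloor+1$ equivalence queries, and PAC learned from $O((M+\log(1/\delta))/\epsilon)$ random examples. The running times are polynomial, apart from a factor $K^{O(K)}$. In particular, there are efficient learners with $M=O(n\log\log n/\log n)$.*

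*Proof.* To *stabilize* a reduced hypothesis $\mathcal H$, apply Lemma 22 to each instance produced by GAVTest on $(\mathcal H,k)$, starting over whenever the hypothesis changes. Afterwards, $\mathcal G$ passes a $k$-complete test for the hypothesis.

The exact learner stabilizes the empty mapping. It then repeatedly asks an equivalence query, applies Lemma 22 to the counterexample, and stabilizes the result. Since $\mathrm{nvar}(\mathcal H)\le rn$, the hypothesis changes at most $rn$ times. Together with Theorem 9, this gives the time bound.

Let $\mathcal H$ and $\mathcal H'$ be successive stabilized hypotheses. For all $I$,
$$\mathcal H(I)\subseteq\mathcal H'(I)\subseteq\mathcal G(I).$$
As $\mathcal G$ passes the test for $\mathcal H$, so does $\mathcal H'$. The two hypotheses are normalized and have different numbers of variables, so they are inequivalent. Therefore $|\mathcal H'|>|\mathcal H|+k$. All hypotheses have size at most $n$, so there are at most $M$ stabilized ones.

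The PAC learner proceeds in the same way, but applies Lemma 22 to each of $L=\lceil(2M+8\ln(1/\delta))/\epsilon\rceil$ random examples, stabilizing after every change. Fewer than $M$ examples cause a change, and the error never increases. While the error exceeds $\epsilon$, each example causes a change with conditional probability greater than $\epsilon$. By the Chernoff bound, the final error exceeds $\epsilon$ with probability at most
$$\Pr[\mathrm{Bin}(L,\epsilon)<M]\le e^{-L\epsilon/8}\le\delta .$$

For the last assertion, take $k=\Theta(\log n/\log\log n)$, so that $K^{O(K)}=n^{O(1)}$. □

**Theorem 24.** *Suppose that $\mathbf S$ has a relation of arity at least two. In the worst case, every efficient exact learner asks $\Omega(n\log\log n/\log n)$ equivalence queries. For $\delta=1/6$ and $1/n\le\epsilon\le1/8$, every efficient PAC learner needs $\Omega(n\log\log n/(\epsilon\log n))$ random examples.*

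*Proof.* All examples supplied below have size $O(n)$. So the numbers of values in the labeling queries of a run sum to at most some $q=n^{O(1)}$. Let $m$ be least with $m^m\ge10(q+n)$, and put
$$\ell=\lfloor(n-2m^4)/(3m+1)\rfloor .$$
Then $m=O(\log n/\log\log n)$ and $\ell=\Omega(n\log\log n/\log n)$. If $|\Pi|\le\ell$, then $|\mathcal G_\Pi|\le n$.

Say that $I$ *probes* $\pi$ if $P_\pi\to(I,T(a))$ for some $a$ with $T(a)\notin\mathcal Q_m(I)$. By Lemma 12(1), $I$ probes at most one function per value. The label $\mathcal G_\Pi(I)$ depends only on which of the probed functions belong to $\Pi$. Write $I_\pi$ for the body of $P_\pi$.

*Exact learning.* An adversary decides membership in $\Pi$ as the run proceeds. On a labeling query, it excludes all undecided functions that are probed, and answers accordingly. On an equivalence query $\mathcal H$, it picks an undecided $\pi$, puts it into $\Pi$ exactly if $\mathcal H$ does not imply $P_\pi$, and returns $I_\pi$. This is a counterexample by Lemma 12(2).

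Suppose that the learner stops after fewer than $\ell$ equivalence queries. Since $q+\ell<m^m$, some $\pi$ is still undecided. The mappings $\mathcal G_\Pi$ and $\mathcal G_{\Pi\cup\{\pi\}}$ are inequivalent, have size at most $n$, and agree with all answers given. So the learner fails on one of them.

*PAC learning.* Choose functions $\pi_1,\dots,\pi_\ell$ and bits $e_1,\dots,e_\ell$ independently and uniformly, and let $\Pi=\{\pi_i:e_i=1\}$. With probability $8\epsilon$, the distribution draws a uniform index $i$ and returns $I_{\pi_i}$. Otherwise, it returns the empty instance. Suppose that the learner uses at most $\ell/(80\epsilon)$ examples.

Fix $i$. Consider a modified run, with the same random choices, in which index $i$ contributes nothing to $\Pi$ and draws of $i$ return the empty instance. This run is independent of $(\pi_i,e_i)$. So, with probability $1/2$, its output implies $P_{\pi_i}$ exactly if $e_i=0$.

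The probability that $i$ is drawn in this run is at most $1/10$. The probability that $\pi_i$ is probed by one of its queries, or by some $I_{\pi_j}$ with $j\ne i$, is at most $(q+n)/m^m\le1/10$. If neither event occurs, the real run coincides with the modified one. In that case also $\pi_i\ne\pi_j$ for $j\neq i$, since $I_{\pi_j}$ probes $\pi_j$, and so $\pi_i\in\Pi$ exactly if $e_i=1$.

Thus the real output is wrong on $I_{\pi_i}$ with probability at least $3/10$. The fraction $F$ of indices on which it is wrong therefore satisfies
$$\Pr[F>1/8]\ge\frac{3/10-1/8}{7/8}=\frac15 .$$
The error is at least $8\epsilon F$. Hence, for some fixed goal and distribution, it exceeds $\epsilon$ with probability greater than $\delta$. □

## 6 OTHER RELATED WORK

A $k$-complete test is essentially a teaching set in the sense of Goldman and Kearns [11], measured by total size. Mannila and Räihä [15] generated test databases that separate a relational query from simpler variants of it, much as in Line 2 of GAVTest. Saving equivalence queries by searching for counterexamples with membership queries is an idea from [2, 4], as is the general form of our adversary argument. For automata, the resulting bound is $\Theta(n/\log n)$.

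In combinatorial terms, Theorem 16 concerns homomorphism dualities that need to hold only for structures of bounded size. Restricted dualities [16] instead confine the structures to a sparse class. Faithful universal graphs [3] ask a related size question for embeddings in minor-closed classes. Cut-and-paste arguments like Lemma 11 are standard for locally checkable proofs [12]. The proof of Claim 20 combines bottom-up evaluation along a join tree [18] with greedy embedding into a random structure, a method used for oriented colorings in [14].

## 7 CONCLUDING REMARKS

We have shown that the size of a complete conformance test for a GAV mapping is polynomial in the specification and exponential only in the number of extra atoms, with optimal dependence $2^{\Theta(k\log k)}$. This rate also determines how many counterexamples an efficient learner needs. The results apply equally to unions of conjunctive queries of fixed positive arity.

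Several quantitative questions remain. We do not know whether the factor $n^2$ in Theorem 9 is necessary, or whether Theorem 13 holds for specifications with a single constraint. For fixed mappings without join trees, the two bounds in Theorem 16(3) do not match. In particular, we do not know whether some fixed mapping requires tests of size $2^{\Omega(k)}$.

## APPENDIX: PROOFS

**Proof of Proposition 14.** The constraint $C_\ell$ has head $T(z)$. Its body contains $A(z)$ and, for each $i\in[\ell]$, an atom $R(x,x',y_i)$ and a directed $E$-cycle of length $\ell+i$ through $y_i$. The cycles are disjoint and avoid $x,x',z$. No cycle length divides another, so an endomorphism maps each cycle to itself. It must then fix each $y_i$, and hence is the identity. Thus $\{C_\ell\}$ is normalized.

Let $w=\lfloor k/2\rfloor+1$. For $\varphi:[w]^2\to[\ell]$, obtain $P_\varphi$ from $C_\ell$ by replacing the $R$-atoms with
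$$R(x_u,x'_v,y_i)\qquad(u,v\in[w],\ i\ne\varphi(u,v)).$$
This adds $2w-2\le k$ variables. The projection $P_\varphi\to C_\ell$ has no section, since any choice of $x_u,x'_v$ lacks the atom for $i=\varphi(u,v)$. So $\{C_\ell,P_\varphi\}\equiv\{P_\varphi\}\not\equiv\{C_\ell\}$.

Let $X$ consist of $z$ and all $x_u,x'_v$. Suppose that $\varphi(u,v)=i\ne\varphi'(u,v)$. Then $C_\ell$ maps to the gluing of $P_\varphi$ and $P_{\varphi'}$: use $x_u$ and $x'_v$, take the $i$-th cycle from $P_{\varphi'}$, and take the other cycles from $P_\varphi$. Lemma 11 gives $(r\|\mathcal E\|)^{2w+1}\ge\ell^{w^2}$, so $r\|\mathcal E\|\ge\ell^{w/3}\ge\ell^{k/6}$. □

**Proof of Claim 17.** Let $\alpha_1,x_1,\alpha_2,\dots,\alpha_\ell,x_\ell,\alpha_1$ be a cycle in the incidence graph, and let $Y_0$ be the set of hidden variables of $\alpha_1$. Take the least $j\ge2$ with $x_j\in Y_0$. The atoms $\alpha_2,\dots,\alpha_j$ lie in a single $Y_0$-block $L$, whereas $\alpha_1$ forms a $Y_0$-block by itself.

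Let $Y$ be the set of variables of $Y_0$ that occur in $L$. It contains $x_1$ and $x_j$. A variable of $L$ lies outside $Y$ exactly if it lies outside $Y_0$, so $L$ is also a $Y$-block. Both $L$ and the $Y$-block of $\alpha_1$ contain all of $Y$. Hence $Y$ is an interface.

If the incidence graph is a forest, replace each hidden variable by a path through its neighbors. This gives a forest on the atoms, and any tree extending it is a join tree. Two atoms share at most one hidden variable, so the overlap is at most one.

Finally, let $Y$ be the set of hidden variables shared by adjacent atoms $\alpha,\beta$ of a join tree. Every hidden variable that occurs on both sides of this edge belongs to $Y$. So $\alpha$ and $\beta$ lie in different $Y$-blocks, and $Y$ is an interface. □

**Proof of Claim 18.** Suppose that the hidden variable $y$ occurs at least twice in the atom $\alpha$ of $C\in\mathcal H$. Let $w\geq 2$, and for $i\in[w]$ let $\theta_i$ rename $y$ to $y_i$. Obtain $\alpha_{ij}$ from $\alpha$ by putting $y_i$ at the first occurrence of $y$ and $y_j$ at the others. Let $P$ have head $f_C$ and body
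$$\bigcup_{i\in[w]}\theta_i(I_C\setminus\{\alpha\})\ \cup\ \{\alpha_{ij}:i\ne j\}.$$
We can choose $w=\Omega(\sqrt k)$ with $|P|\le k$. The projection $P\to C$ has no section, since no map on variables sends $\alpha$ to an $\alpha_{ij}$ with $i\neq j$.

By Lemma 2, $\mathcal H\cup\{P\}$ fails every $k$-complete test. So such a test contains an instance $I$ that admits a homomorphism $h$ from $I_P$ with $h(f_C)\notin\mathcal H(I)$. If $h(y_i)=h(y_j)$ for some $i\neq j$, then $h\circ\theta_i$ maps $C$ to $(I,h(f_C))$, a contradiction. The $w(w-1)$ facts $h(\alpha_{ij})$ are therefore distinct. □

**Proof of Claim 19.** Let $Y$ be an interface of size $s$ in $C\in\mathcal H$, witnessed by blocks $L_0$ and $L_1$. Put $w=\lfloor(k/|C|)^{1/s}\rfloor$, and assume that $w\geq 2$. For $u\in[w]^Y$, let $\theta_u$ fix the head variables, send $y\in Y$ to $(y,u_y)$, and send every other hidden variable $v$ to $(v,u)$. For each non-constant $\chi:[w]^Y\to\{0,1\}$, let $P_\chi$ have head $f_C$ and body
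$$\bigcup_{u\in[w]^Y}\theta_u\big(I_C\setminus L_{\chi(u)}\big).$$
Then $|P_\chi|\le k$. Let $X$ consist of the head variables and $Y\times[w]$. All of $X$ occurs in this body, because $\chi$ is non-constant and both blocks contain $Y$.

Suppose that the projection $P_\chi\to C$ has a section $\sigma$. Define $u$ by $\sigma(y)=(y,u_y)$, and let $e=\chi(u)$. For each $\alpha\in L_e$, we have $\sigma(\alpha)=\theta_{u^\alpha}(\alpha)$ for some $u^\alpha$ with $\chi(u^\alpha)\ne e$. Atoms that share a hidden variable outside $Y$ have the same $u^\alpha$, so all the $u^\alpha$ coincide. As $L_e$ contains all of $Y$, they equal $u$. This contradicts $\chi(u)=e$. By Lemma 2, $\mathcal H\cup\{P_\chi\}$ therefore fails every $k$-complete test.

Now let $\chi(u)=e\ne\chi'(u)$. Then $P_\chi$ contains $\theta_u(I_C\setminus L_e)$, and $P_{\chi'}$ contains $\theta_u(L_e)$. These two sets share only variables of $X$. Hence $C$ maps to the gluing of $P_\chi$ and $P_{\chi'}$ along $X$. Lemma 11 yields
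$$(r\,\tau(\mathcal H,k))^{sw+r}\ge2^{w^s}-2,$$
and so $\log\tau(\mathcal H,k)=\Omega(w^{s-1})=\Omega(k^{1-1/s})$. □

**Proof of Claim 20.** Let $n=|\mathcal H|$ and $N=n+k$. Call a constraint *faulty* if it has size at most $N$ and is not implied by $\mathcal H$. We construct pairs $(D,f)$ with $f\notin\mathcal H(D)$ such that every faulty constraint maps to one of them. The instances $D$ and the bodies of $\mathcal H$ then form a $k$-complete test: a mapping that passes implies $\mathcal H$ and contains no faulty constraint.

*Tables.* Assume that the constraints of $\mathcal H$ have disjoint variables, and root their join trees. For a non-root atom $\alpha$, let $S_\alpha$ be the set of hidden variables that it shares with its parent. An *entry* over a set $U$ is a pair $(\alpha,\sigma)$ with $\sigma:S_\alpha\to U$. Its *support* is the image of $\sigma$. A *table* is a set of entries.

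Fix a table $\Theta$ and a target fact $f$ over $U$. A source fact $g$ over $U$ is *safe* for $(\Theta,f)$ if the following holds for every $C\in\mathcal H$, every $\alpha\in I_C$, and every map $h$ on the variables of $\alpha$ and $f_C$ with $h(\alpha)=g$ and $h(f_C)=f$:

> if $(\beta,h|_{S_\beta})\in\Theta$ for all children $\beta$ of $\alpha$, then $\alpha$ is not the root and $(\alpha,h|_{S_\alpha})\in\Theta$.

Let $D(\Theta,f)$ be the set of safe facts. Given a homomorphism $C\to(D(\Theta,f),f)$, induction from the leaves would show that the premise holds at the root, which is impossible. Thus $f\notin\mathcal H(D(\Theta,f))$.

*The table of a faulty constraint.* Let $P$ be faulty. Put $(\alpha,\sigma)$ into $\Theta_P$ if $\sigma$ extends to a map that sends all atoms in the subtree of $\alpha$ into $I_P$ and sends the head of the constraint containing $\alpha$ to $f_P$.

Every fact of $I_P$ is safe for $(\Theta_P,f_P)$. Indeed, by the join-tree property, $h$ and the extensions for the children of $\alpha$ combine into one map for the subtree of $\alpha$. If $\alpha$ were the root, this map would show that $\mathcal H$ implies $P$.

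Call an entry *relevant* if its support is contained in the values of a single fact of $I_P$. Suppose that $\iota$ is an injection of the variables of $P$ into $U$ such that
$$(\alpha,\sigma)\in\Theta_P\iff(\alpha,\iota\circ\sigma)\in\Theta\tag{$*$}$$
for all relevant entries. A map $h$ with $h(\alpha)=\iota(g)$ and $h(f_C)=\iota(f_P)$, where $g\in I_P$, factors through $\iota$, and the safety condition for $g$ involves only relevant entries. Hence $\iota$ maps $I_P$ into $D(\Theta,\iota(f_P))$. It remains to find a small set $U$, and a few tables over it, such that every faulty $P$ has such an injection.

*An ordering.* Any set of $j\ge1$ variables of $P$ contains the supports of at most $n\cdot\min(r^tN,j^t)$ relevant entries. So one of these variables lies in the supports of at most
$$tn\cdot\min(r^tN/j,\ j^{t-1})\ \le\ d:=\lceil tn\,r^tN^{1-1/t}\rceil$$
of those entries. By repeatedly removing such a variable and reversing the order of removal, we list the variables of $P$ as $a_1,\dots,a_m$, with $m\le rN$, so that each $a_i$ is the last element of the support of at most $d$ relevant entries.

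*A random table.* Let $U=[rN]\times[M]$, where $M=c\,2^dN^2$ for a large integer constant $c$. Form $\Theta_0$ by including each entry with nonempty support independently with probability $1/2$.

For a fixed faulty $P$, choose $\iota(a_i)\in\{i\}\times[M]$ for $i=1,\dots,m$ in turn. We require $(*)$, with $\Theta=\Theta_0$, for the relevant entries whose support ends in $a_i$. For each of the $M$ candidates, this imposes at most $d$ conditions on distinct entries. These entries contain the candidate and otherwise only elements of earlier rows. They are therefore different for different candidates, and they were not inspected at earlier steps. The process thus fails with probability at most
$$rN(1-2^{-d})^M\le rNe^{-cN^2}.$$
Up to renaming, there are $2^{O(N\log N)}$ faulty constraints. For large $c$, a single $\Theta_0$ therefore works for all of them.

There are at most $n$ entries with empty support. Take the pairs $(D(\Theta_0\cup\Theta',f),f)$ for all sets $\Theta'$ of such entries and all target facts $f$ over $U$. Every faulty $P$ maps to one of these pairs, namely one for which $\Theta'$ agrees with $\Theta_P$ on the entries with empty support. Their total size is $O(2^n|U|^{2r})=k^{O(1)}\cdot2^{O(k^{1-1/t})}$. □
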